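# Tight Lower Bounds for Proximal Finito under Without-replacement Sampling Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Yuan, Mao and Yin showed that Prox-DFinito, a damped proximal form of Finito/MISO, solves strongly convex composite finite sums with $O(n\kappa\log(1/\epsilon))$ gradient evaluations under without-replacement sampling. They asked whether the gap to the $O((n+\kappa)\log(1/\epsilon))$ complexity of uniform-iid-sampling can be closed. We show that for this algorithm it cannot.

Our main result is a strongly convex problem with nonnegativity constraints and $n$ *identical* components on which randomly reshuffled Prox-DFinito diverges in mean square, at a step-size that is an absolute constant times $1/L$. We deduce that for $\kappa\gtrsim n$ the complexity $\Theta(n\kappa\log(1/\epsilon))$ is optimal over all constant step-sizes and damping parameters. This holds for random reshuffling, shuffling-once and the best cyclic order. We also prove that the same algorithm attains $O((n+\kappa)\log(1/\epsilon))$ on every strongly convex composite problem under uniform-iid-sampling. In the worst case, reshuffling therefore forfeits the whole factor $n$ gained by variance reduction.

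## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}\ F(x)+r(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $r$ is closed, proper and convex. Write $\kappa=L/\mu$.

Finito/MISO [2, 3] is closely associated with sampling without replacement. Its inventors observed that reshuffling speeds it up, and reported evidence that a proximal step leaves its rate unchanged [2]. Huang et al. [1] proved that a damped proximal version matches gradient descent under random reshuffling (RR), shuffling-once and cyclic sampling.

Their step-size is of order $1/L$, whereas uniform-iid-sampling permits order $n/L$ when $r=0$ [4]. One might attribute this to the analysis, particularly since a similar factor $n$ was recently removed for reshuffled SGD [10]. We show that it is a property of the algorithm.

**Table 1.** Gradient evaluations of Finito-type methods, omitting the factor $\log(1/\epsilon)$.

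| Sampling | Regularizer | Complexity | Source |
|---|---|---|---|
| Uniform-iid | $r=0$ | $O(n+\kappa)$ | [4] |
| Uniform-iid, modified update | General | $O(n+\kappa)$ | [5] |
| Cyclic | $r=0$ | $O(n\kappa)$ | [6] |
| RR, shuffling-once, cyclic | General | $O(n\kappa)$ | [1] |
| **RR, shuffling-once, best cyclic** | General | $\Omega(n\kappa)$ for $\kappa\gtrsim n$ | Theorem 2 |
| **RR** | General | $\omega(n)$ as $n,\kappa\to\infty$ | Theorem 3 |
| **Uniform-iid** | General | $O(n+\kappa)$ | Theorem 4 |

### 1.1 Main results

- We construct one piecewise quadratic function, in a fixed dimension, on which the error of reshuffled Prox-DFinito grows geometrically. The same function and initial point work for every damping parameter and all large $n$ (Theorem 1).
- For $\kappa\gtrsim n$, we determine the optimally tuned rate, up to constants, under all three sampling schemes of [1] (Theorem 2). RR also fails to match uniform-iid-sampling when $n\gg\kappa$ (Theorem 3).
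- We extend the large-step guarantee for uniform-iid-sampling to general $r$ (Theorem 4). The separation is therefore caused by the sampling rule alone.

### 1.2 Other related works

Upper bounds for variance reduction without replacement appear in [1, 6, 7, 8]. The recent survey [9] reports no lower bound specific to shuffled variance reduction. Divergence of Finito under a fixed order was observed experimentally in [2, 15], where reshuffling is presented as a scheme that works.

Lower bounds for shuffled SGD [11, 12, 13] exploit gradient variance at the solution. The proximal lower bound in [14] exploits $\nabla F(x^\star)\ne0$. Both effects are absent from our example. From [11, 12, 13] we borrow the practice of using different instances for different step-size ranges, and of combining instances by direct sums. Approximating a random recursion by an ODE is classical [17].

### 1.3 Notations

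Let $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\mathbf{prox}_{\alpha r}(z)=\arg\min_x\{\alpha r(x)+\frac12\|x-z\|^2\}$. We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$ and inner product $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. The solution of (1) is $x^\star$, and $z_i^\star=x^\star-\alpha\nabla f_i(x^\star)$.

## 2 Prox-DFinito and a Hard Instance

Prox-DFinito [1] has a step-size $\alpha>0$ and a damping parameter $\theta$. It stores a table $\boldsymbol z=(z_1,\dots,z_n)$ with average $\bar z$. Iteration $t$ picks an index $i_t$ and changes one entry:

$$x^{t-1}=\mathbf{prox}_{\alpha r}(\bar z^{t-1}),\qquad z^t_{i_t}=x^{t-1}-\alpha\nabla f_{i_t}(x^{t-1}).$$

After each epoch of $n$ iterations, it sets

$$\boldsymbol z^{(k+1)n}\leftarrow(1-\theta)\boldsymbol z^{kn}+\theta\boldsymbol z^{(k+1)n}.$$

We allow $\theta\in(0,1]$, so undamped proximal Finito is included.

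**Definition 1.** For given $n,\mu,L$ and a sampling scheme, the *worst-case rate* is

$$\rho(\alpha,\theta)=\sup\ \limsup_{k\to\infty}\big(\mathbb E\|x^{kn}-x^\star\|^2\big)^{1/k}.$$

The supremum is over problems (1), in any dimension, and over initial tables. For the *best cyclic order*, we minimize over fixed orders inside the supremum.

Theorem 3 of [1] gives $\rho\le1-2\theta\alpha\mu L/(\mu+L)$ for RR, shuffling-once and every cyclic order, when $\alpha\le2/(\mu+L)$ and $\theta\in(0,1)$. In particular,

$$\rho\Big(\frac2{\mu+L},\frac12\Big)\le1-\frac1{2\kappa}.\tag{2}$$

### 2.1 An ODE reformulation

Suppose all $f_i$ equal $f$, and let $N=(I-\alpha\nabla f)\circ\mathbf{prox}_{\alpha r}$. Within an epoch sampled without replacement, and before damping,

$$\bar z^{kn+t}=\bar z^{kn}+\frac1n\sum_{l=0}^{t-1}\big(N(\bar z^{kn+l})-\bar z^{kn}\big)-\frac1n\sum_{l=1}^t\big(z^{kn}_{i_{kn+l}}-\bar z^{kn}\big).\tag{3}$$

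Under RR the last term is small. As Lemma 3 will make precise, the epoch then follows

$$\dot z(s)=N(z(s))-z(0),\qquad s\in[0,1],\qquad z(0)=\bar z^{kn}.\tag{4}$$

Uniform-iid-sampling would subtract the current value $z(s)$ in place of $z(0)$.

### 2.2 The hard instance

Let $H$ be a large integer, and set

$$\phi=H^{-1/6},\qquad m=H^2,\qquad \eta=H^{-4},\qquad \chi=H^{-9}.$$

We call $j\in[m]$ a *slot*, and put $\omega_j=e^{2\pi\mathrm ij/m}$ and $\omega_j^+=e^{\mathrm i\phi}\omega_j$. For $x=(y,\sqrt\chi\,q)\in\mathbb C\times\mathbb R^m$, define

$$S=\sum_jq_j,\qquad T=\sum_jq_j\omega_j^+,\qquad a_j=\langle y,\omega_j\rangle-2S-H^6q_j,$$

$$G(a)=\max_{u\in\mathbb R^m_+}\Big\{\langle u,a\rangle-\frac12\|u\|_1^2-\frac\eta2\|u\|^2\Big\}.$$

The hard function and its constraint set are

$$f_0(x)=\frac12|y-T|^2+\frac\chi2\|q\|^2+\frac H2S^2+G(a),\qquad \mathcal X=\mathbb C\times\mathbb R^m_+.\tag{5}$$

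The first two terms form a positive definite quadratic. The function $G$ is nonnegative, convex, piecewise quadratic and $1/\eta$-smooth. Thus $f_0$ is $\mu_0$-strongly convex and $L_0$-smooth, with constants depending only on $H$. It is positively homogeneous of degree two and is minimized at $0$.

Let $P$ be the projection onto $\mathcal X$. We study (4) for the two maps

$$N_\nu(z)=(1-\nu)Pz-\nabla f_0(Pz),\qquad \nu\in\{0,1\}.$$

The map $N_0$ arises from $f_i=f_0/\alpha$ and the indicator $r=\iota_{\mathcal X}$. The map $N_1$ is needed only for Theorem 3.

We use coordinates $(y,v)$ for $z=(y,v/\sqrt\chi)$. Then $Pz$ has $q=v_+/\chi$. Slot $j$ is *active* if $v_j>0$.

**The mechanism.** Informally, the stored average pushes every slot upward with force about $H$, and the current gradient pushes back with force $HS$. Once a fresh slot becomes active, $S$ therefore returns to its previous value $1$.

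The term $G$ quickly activates the slots in the direction of $y$. The table entries that record this activation cannot be overwritten in the same epoch. The active slots then pull $y$ forward by the angle $\phi$, so later epochs use fresh slots. This rotation also produces a small outward drift.

## 3 Lower Bound Analysis

### 3.1 Random reshuffling

Throughout Lemmas 1–3, $H$ exceeds a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute. The *window* $W(y)$ is the set of slots $j$ for which the angle between $\omega_j$ and $y$ is at most $\phi^{11}$.

**Definition 2.** A tuple $(y,v,g,b)$, with $g\in\mathbb C$ and $b\in\mathbb R^m$, is *admissible* if

$$v_j=-H+\langle g,\omega_j^+\rangle+b_j,\qquad 0.4\le|y|\le1.1,\qquad |g|\le12,\qquad S\le2,$$

and if $b_j\ge-\phi^3$ for all $j$, while $b_j\le\phi^3$ for $j\in W(y)$.

The first lemma describes one epoch (see proof in Appendix A).

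**Lemma 1.** *Let $(y(0),v(0),g,b)$ be admissible. Put $h=e^{\mathrm i\phi}y(0)/|y(0)|$, and let $Y$ solve $\dot Y=h-\nu Y-y(0)$ with $Y(0)=y(0)$. The solution of (4) with $N=N_\nu$ satisfies*

$$y(1)=Y(1)+O(\phi^3),\qquad S(1)\le\tfrac32,\qquad v_j(1)=-H\hat S+\langle\hat g,\omega_j^+\rangle+\hat b_j,$$

*where*

$$\hat g=\int_0^1Y\,ds-h+O(\phi^3),\qquad H(\hat S-1)=\langle\hat g-g,h\rangle+O(\phi^3),\tag{6}$$

$$-\phi^{11}\le\hat b_j\le\phi^{11}+2H\,\mathbb 1\{j\in W(y(0))\}.\tag{7}$$

Write $\bar z^{kn}=(y^k,v^k)$. We initialize every table entry at the point with $v^0_j=-H+\langle g^0,\omega_j^+\rangle$, where

$$(y^0,g^0)=\begin{cases}\big(1,\,-(\phi^2+\mathrm i\phi)/2\big),&\nu=0,\\ (1/2,\,0),&\nu=1.\end{cases}\tag{8}$$

The next lemma constructs scales $\sigma_k$, starting from $\sigma_0=1$. Call epoch $k$ *accurate* if its final average, before damping, is within $\chi\sigma_k/(4m)$ of the endpoint of (4), in the coordinates $(y,v)$. The next two lemmas are proved in Appendix B.

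**Lemma 2.** *Let $\theta\in(0,1]$. If epochs $0,\dots,k-1$ are accurate, they determine $\sigma_k,g^k,b^k$ such that $(y^k,v^k,g^k,b^k)/\sigma_k$ is admissible. For $l<k$,*

$$\frac{\sigma_{l+1}}{\sigma_l}=1+O(\theta/H),\qquad\text{and}\qquad\frac{\sigma_{l+1}}{\sigma_l}\ge1+\frac{\theta\phi^8}{10}\quad\text{if }\nu=0.$$

**Lemma 3.** *There are $n_0,c_0>0$, depending only on $H$, such that under RR with $n\ge n_0$ the first $k$ epochs are accurate with probability at least $(1-e^{-c_0n})^k$.*

Fix $H$, take $\nu=0$, and put $\gamma=\phi^8/10$. We have $\|x^0\|=1$, and admissibility gives $\|x^{kn}\|\ge|y^k|\ge0.4\sigma_k$. This proves our main result.

**Theorem 1.** *There are absolute constants $\mu_0,L_0,\gamma,c_0,n_0>0$ with the following property. Let $\alpha>0$, $\theta\in(0,1]$ and $n\ge n_0$. Take $r=\iota_{\mathcal X}$ and $f_1=\dots=f_n=f_0/\alpha$, which are $(\mu_0/\alpha)$-strongly convex and $(L_0/\alpha)$-smooth. Under RR with initialization (8), for every $k$,*

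$$\mathbb P\Big(\|x^{kn}-x^\star\|\ge0.4\,(1+\gamma\theta)^k\|x^0-x^\star\|\Big)\ge(1-e^{-c_0n})^k.$$

**Remark 1.** The growth persists for $e^{c_0n/2}$ epochs with probability at least $1-e^{-c_0n/2}$. For large $n$ and $\theta\ge1/n$, the mean-square error tends to infinity. Translating the problem gives the same conclusion from the initialization $z_i^0=0$.

### 3.2 Cyclic sampling and shuffling-once

For fixed orders, quadratics suffice (see proof in Appendix C).

**Proposition 1.** *There are absolute constants $\mu_1,L_1,n_1>0$ with the following property. For $n\ge n_1$ and $\alpha>0$, there are $(\mu_1/\alpha)$-strongly convex, $(L_1/\alpha)$-smooth quadratics and an initial table such that, with $r=0$, the iterates diverge geometrically for every fixed order and every $\theta\in(0,1]$.*

The construction uses dimension $4$ for one prescribed order, and dimension $4\cdot n!$ for all orders at once.

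### 3.3 All step-sizes and damping parameters

Scalar examples handle the extreme step-sizes (see proof in Appendix D).

**Lemma 4.** *Let $n\ge3$. Under RR, shuffling-once or the best cyclic order:*

*(a) $\rho(\alpha,\theta)\ge1-8\theta\alpha\mu$.*

*(b) If $\alpha L\ge6n$ and $\theta\alpha L\ge3$, then $\rho(\alpha,\theta)\ge4$.*

Combining the examples gives the next two theorems (see proofs in Appendix E).

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $n\ge3$ and $\kappa\ge Cn$. Under RR, shuffling-once or the best cyclic order, $\rho(\alpha,\theta)>1$ whenever $\theta\alpha L\ge C$, and*

$$1-\frac{8C}\kappa\ \le\ \inf_{\alpha>0,\ \theta\in(0,1]}\rho(\alpha,\theta)\ \le\ 1-\frac1{2\kappa}.$$

Thus the optimally tuned gradient complexity is $\Theta(n\kappa\log(1/\epsilon))$ as $\epsilon\to0$, once $\kappa/n$ exceeds an absolute constant. Under RR, the lower bound uses only identical components in bounded dimension.

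**Theorem 3.** *For every $\delta\in(0,1)$ there is $M$ such that, if $n,\kappa\ge M$, then RR has $\rho(\alpha,\theta)\ge1-\delta$ for all $\alpha>0$ and $\theta\in(0,1]$.*

**Remark 2 (The convex scenario).** Apply Theorem 2 with $\mu=L/(Cn)$, and note that $\operatorname{dist}(0,\nabla F(x)+\partial r(x))\ge\mu\|x-x^\star\|$. It follows that the convex guarantees of [1] cannot be extended to $\theta\alpha\ge C/L$ for any $n\ge3$.

## 4 Comparison with Uniform-iid-sampling

Now draw each $i_t$ independently and uniformly, keeping the damping step after every $n$ iterations. The following theorem adapts the Lyapunov argument of Qian et al. [4], replacing their squared distance by a Bregman distance (see proof in Appendix F).

**Theorem 4.** *Let $n\ge4$, $\alpha\le n/(6L)$ and $\theta\in(0,1]$. For every problem (1),*

$$\mathbb E\|x^{kn}-x^\star\|^2\le\Big(1-\frac\theta3\min\{1,\alpha\mu\}\Big)^k\,\frac2n\sum_{i=1}^n\|z_i^0-z_i^\star\|^2.$$

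**The same instance.** For $n\ge6L_0$, Theorem 4 applies to the problem, step-size and initialization of Theorem 1. Changing only the sampling rule turns geometric growth into linear convergence.

**Ill-conditioned problems.** With $\alpha=n/(6L)$ and $\theta=1$, uniform-iid-sampling needs $O((n+\kappa)\log(1/\epsilon))$ evaluations. For $\kappa\gtrsim n$, Theorem 2 shows that each without-replacement scheme is slower by a factor $\Omega(n)$.

**The big data regime.** For $n\ge6\kappa$, uniform-iid-sampling achieves $\rho\le2/3$. By Theorem 3, the best rate under RR tends to $1$ as $\kappa$ grows, however large $n/\kappa$ is.

**The optimal cyclic order.** The ordering proposed in [1] improves the initial-error constant, and yields a sample-size-independent convex bound on special instances. Theorem 2 is consistent with this. It shows that no fixed ordering improves the order of the worst-case linear rate.

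## 5 Conclusion and Discussion

For ill-conditioned composite problems, the strongly convex rate of [1] is the best that Prox-DFinito can achieve with constant parameters. Closing the gap to uniform-iid-sampling requires changing the algorithm or restricting the problem class.

The constants in our construction are very large and have not been optimized, so the results do not predict failure on typical data. We have not determined the exact rate under RR when $n\gg\kappa$. Our RR lower bound uses the constraint and makes no claim for $r=0$. Varying step-sizes and adaptive orders are also outside its scope.

# Appendix

## A Proof of Lemma 1

Write $W=W(y(0))$ and $\tau=H^{-2}=\phi^{12}$.

The maximizer $u=\nabla G(a)$ satisfies $\eta u_j=(a_j-\|u\|_1)_+$. Let $a_{\max}=\max_ja_j$, which is at most $|y|$ on $\mathcal X$. If $a_{\max}\le0$, and in particular if $2S\ge|y|$, then $u=0$. Otherwise,

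$$\frac{a_{\max}}{1+\eta}\le\|u\|_1\le|y|,\qquad u_j>0\ \Longrightarrow\ a_j\ge a_{\max}-\eta|y|.\tag{9}$$

Also $0\le G(a)\le|y|^2/2$. Equation (4) reads

$$\begin{aligned}\dot y&=T-\sum_ju_j\omega_j-\nu y-y(0),\\ \dot v_j&=\langle y-T,\omega_j^+\rangle-HS+p_j-v_j(0),\end{aligned}\tag{10}$$

where $p_j=H^6u_j+2\|u\|_1-\nu\chi q_j$.

**Step 1: an energy estimate.** We have $\dot y=-\nabla_y\Phi$ and $\dot v=-\nabla_q\Phi$ for

$$\begin{aligned}\Phi(y,q)={}&\frac H2(S-1)^2+\langle b,q\rangle+G(a)+\frac12|T|^2+\langle g-y,T\rangle\\&+\langle y(0),y\rangle+\frac\nu2\big(|y|^2+\chi\|q\|^2\big).\end{aligned}$$

Since $q=v_+/\chi$, for almost every $s$,

$$\dot\Phi=-|\dot y|^2-\chi^{-1}\sum_{j\text{ active}}\dot v_j^2.\tag{11}$$

Admissibility gives $-H-13\le v_j(0)\le2\chi$. Hence $b_j=O(H)$ and $\Phi(0)=O(H)$.

From $\Phi\le\Phi(0)$, $|T|\le S$ and $\langle b,q\rangle\ge-S$, we obtain $S=O(1+|y|)$. Moreover $|\dot y|\le S+2|y|+1.1$. By Grönwall's inequality, $|y|$, $|\dot y|$, $S$ and $\|u\|_1$ are all $O(1)$ on $[0,1]$. Therefore

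$$\Phi=\frac H2(S-1)^2+\langle b,q\rangle+O(1)\ge-O(1),\tag{12}$$

$$\dot v_j=-HS-v_j(0)+H^6u_j+O(1)=H(1-S)-b_j+H^6u_j+O(1).\tag{13}$$

Call a time *calm* if $|\dot v_j|\le1$ for every active slot. By (11) and (12), the other times have total measure $O(H\chi)=O(H^{-8})$.

**Step 2: a window slot becomes active.** Let $J$ be the set of calm times in $[0,\tau]$ at which some slot of $W$ is active. Put $s_1=\inf J$, with $s_1=\tau$ if $J$ is empty.

Consider a calm time $s<s_1$, and let $\omega_{j^*}$ be nearest in angle to $y(s)$. Since $y(s)=y(0)+O(\tau)$, we have $j^*\in W$. Thus $j^*$ is inactive, and $a_{j^*}=\langle y,\omega_{j^*}\rangle-2S$.

If $u_j>0$, then (9) gives

$$\langle y,\omega_j\rangle\ge|y|\big(\cos(\pi/m)-\eta\big).$$

So $\omega_j$ is within angle $O(\phi^{12})$ of $y(s)$, and $j\in W$. Only non-calm times can therefore contribute to the following integral:

$$H^6\int_0^{s_1}u_j\,ds=O(\tau)\qquad(j\notin W).\tag{14}$$

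By (13), $v_j(s)\le(1-s)v_j(0)+O(\tau)$ for $j\notin W$ and $s\le s_1$. If such a slot is active at a calm time $s<s_1$, then $v_j(0)\ge-O(\tau)$. Using $u_j=0$ and $\dot v_j\ge-1$ in (13) gives $S=O(1/H)$. If no slot is active, then $S=0$. In both cases, (9) gives $\|u\|_1\ge1/3$.

Suppose $J$ were empty. Summing (13) over $j$ and integrating would give

$$\sum_jv_j(\tau)\ge H^6\tau/6-O(mH)=H^4/6-O(H^3).$$

This contradicts $\sum_jv_j\le\chi S$. Hence $J$ is nonempty.

**Step 3: the rest of the epoch.** At a time in $J$, apply (13) to an active slot of $W$. It gives $S\ge1-O(1/H)$, so $2S>|y|$ and $u=0$. The same equation now gives $H(1-S)=O(1)$. Applied to the other active slots, it gives $b_j=O(1)$ for each of them.

Thus $\Phi=O(1)$ on $J$. By continuity and monotonicity, $\Phi\le O(1)$ on $[s_1,1]$. From (12),

$$S=1+O(H^{-1/2})=1+O(\phi^3)\qquad\text{on }[s_1,1].\tag{15}$$

Let $s_2$ be the first time at which $|y|=3/2$, or $1$ if there is none. Then $s_2>2\tau$, and $u=0$ on $[s_1,s_2]$. On this interval, (13)–(15) give, for $j\notin W$,

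$$v_j(s)\le2\chi+O(\tau)-\frac H2(s-s_1).$$

This is negative for $s\ge2\tau$. Hence only slots of $W$ are active on $[2\tau,s_2]$, and $T=h+O(\phi^3)$ there. By (10), $y=Y+O(\phi^3)$ on $[0,s_2]$. Explicitly,

$$Y(s)=\begin{cases}(1-s)y(0)+sh,&\nu=0,\\(2e^{-s}-1)y(0)+(1-e^{-s})h,&\nu=1.\end{cases}\tag{16}$$

In both cases $|Y|\le1.1$, so $s_2=1$.

**Step 4: the endpoint.** Define

$$\hat S=\int_0^1S\,ds,\qquad\hat g=\int_0^1(y-T)\,ds,\qquad\hat b_j=\int_0^1p_j\,ds.$$

Integrating (10) gives the formula for $v_j(1)$, and Step 3 gives the formula for $\hat g$.

We have $\hat b_j\ge-O(\chi)$. For $j\notin W$, (14) and $u=0$ after $s_1$ give $\hat b_j=O(\tau)$. For every $j$, the bound $v_j(1)\le2\chi$ gives $\hat b_j\le2H$. This proves (7).

Finally, for $j\in W$ and $s\ge2\tau$,

$$\dot v_j=H(1-S)+\langle y-T-g,h\rangle+O(\phi^3).$$

The same equation holds almost everywhere for $\max_{j\in W}v_j$, which remains in $(0,2\chi]$. Integrate it over $[2\tau,1]$. Extending the integral of the right side to $[0,1]$ costs $O(H\tau)=O(\phi^6)$, and (6) follows. ∎

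## B Proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

We use induction, starting from (8) and $b^0=0$. Since $N_\nu$ is positively homogeneous, Lemma 1 applies to epoch $k$ after division by $\sigma_k$. Absorb the $v$-error of an accurate epoch into $\hat b$. Then (7) holds with $2\phi^{11}$ in place of $\phi^{11}$. Define

$$(\sigma_{k+1},g^{k+1},b^{k+1})=(1-\theta)(\sigma_k,g^k,b^k)+\theta\sigma_k(\hat S,\hat g,\hat b).$$

The damping step gives

$$\begin{aligned}v_j^{k+1}&=-H\sigma_{k+1}+\langle g^{k+1},\omega_j^+\rangle+b_j^{k+1},\\ y^{k+1}&=(1-\theta)y^k+\theta\sigma_k\big(Y(1)+O(\phi^3)\big).\end{aligned}$$

By (6), $\sigma_{k+1}/\sigma_k=1+O(\theta\phi^6)$. In particular,

$$(1-\theta)\frac{\sigma_k}{\sigma_{k+1}}\le1-\frac\theta2,\qquad\frac{\sigma_k}{\sigma_{k+1}}\le2.\tag{17}$$

Since $|\hat g|\le3$, (17) preserves $|g^k|\le12\sigma_k$. The function $S$ is convex in $v$, and its value before damping is at most $7\sigma_k/4$. After damping it is at most $(2-\theta/4)\sigma_k\le2\sigma_{k+1}$.

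It remains to control $y$ and $b$. Along the way we show that

$$\arg(y^{k+1}/y^k)\in[\theta\phi/2,\,2\theta\phi].\tag{18}$$

**The case $\nu=0$.** Write

$$y^k=\sigma_k(1-A\phi^2)e^{\mathrm i\psi},\qquad g^k=\sigma_k(B\phi^2-\mathrm iD\phi)e^{\mathrm i\psi}.$$

Add to the induction hypothesis that

$$A\in[-0.1,0.6],\qquad B\in[-1,-0.18],\qquad D\in[0.49,0.51].\tag{19}$$

Initially $(A,B,D)=(0,-\frac12,\frac12)$.

Divide by $\sigma_ke^{\mathrm i\psi}$, so that $h=1+\mathrm i\phi-\phi^2/2+O(\phi^3)$. By (6) and (16),

$$\hat g=\Big(\frac14-\frac A2\Big)\phi^2-\frac{\mathrm i\phi}2+O(\phi^3),$$

$$y^{k+1}=1-\Big((1-\theta)A+\frac\theta2\Big)\phi^2+\mathrm i\theta\phi+O(\theta\phi^3).$$

The argument advances by $\theta\phi+O(\theta\phi^3)$, which proves (18). Rotating back and dividing by $\sigma_{k+1}/\sigma_k$ gives the new parameters

$$\begin{aligned}A'&=(1-\theta)A+\theta\big[\tfrac{1-\theta}2+O(\phi)\big],\\ D'&=(1-\theta)D+\theta\big[\tfrac12+O(\phi)\big],\\ B'&=(1-\theta)B+\theta\big[\tfrac14-\tfrac A2-D'+O(\phi)\big].\end{aligned}$$

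Up to $O(\phi)$, the brackets lie in $[0,0.5]$, $\{0.5\}$ and $[-0.56,-0.19]$, respectively. Hence (19) is preserved for every $\theta\in(0,1]$. Moreover, (6) and (19) give

$$H(\hat S-1)=\Big(D-\frac14-\frac A2-B\Big)\phi^2+O(\phi^3)\ge0.12\phi^2-O(\phi^3)\ge\frac{\phi^2}{10}.$$

This is the claimed growth of $\sigma_k$.

**The case $\nu=1$.** Add the hypothesis $R:=|y^k|/\sigma_k\in[0.4,0.6]$, and put $c=1-e^{-1}$. With the same normalization, (16) gives

$$\begin{aligned}\operatorname{Re}y^{k+1}-\tfrac12&=(1-2c\theta)(R-\tfrac12)+O(\theta\phi^2),\\ \operatorname{Im}y^{k+1}&=c\theta\phi+O(\theta\phi^3).\end{aligned}$$

Since $|1-2c\theta|\le1-\theta/2$, the range of $R$ is preserved and (18) holds.

**The bounds on $b$.** Unrolling the recursion expresses $b^{k+1}/\sigma_{k+1}$ as a combination of the vectors $\hat b$ from epochs $l\le k$. By (17), its weights lie in $[0,\,2\theta(1-\theta/2)^{k-l}]$ and sum to at most $4$. Hence $b_j^{k+1}/\sigma_{k+1}\ge-8\phi^{11}\ge-\phi^3$.

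Now let $j\in W(y^{k+1})\cap W(y^l)$. The total rotation between these two iterates is either at most $2\phi^{11}$ or at least $6$. By (18),

$$(k+1-l)\theta\le4\phi^{10}\qquad\text{or}\qquad(k+1-l)\theta\ge3/\phi.$$

These two sets of epochs have total weights at most $8\phi^{10}$ and $8e^{-3/(2\phi)}$. Thus, for $j\in W(y^{k+1})$,

$$b_j^{k+1}/\sigma_{k+1}\le8\phi^{11}+16H\big(\phi^{10}+e^{-3/(2\phi)}\big)\le\phi^3.$$

This completes the induction. ∎

### B.2 Proof of Lemma 3

Here constants may depend on $H$, and norms are taken in the coordinates $(y,v)$. Let $\Lambda\ge1$ be a Lipschitz constant of $N_\nu$, and recall that $N_\nu(0)=0$. Admissibility gives $\|\bar z^{kn}\|\le R_0\sigma_k$ for a constant $R_0$. Put

$$\delta_0=\frac{\chi e^{-\Lambda}}{8m},\qquad B_0=\Lambda e^\Lambda(R_0+1).$$

Let $E_k$ be the event that the last term of (3) has norm at most $\delta_0\sigma_k$ for every $t\le n$. Suppose inductively that $E_0,\dots,E_{k-1}$ hold, that those epochs are accurate, and that

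$$\max_i\|z_i^{kn}\|\le4B_0\sigma_k.\tag{20}$$

On $E_k$, recursion (3) is a perturbed Euler scheme for (4). The discrete Grönwall inequality bounds its final error by $e^\Lambda(\delta_0+C_H/n)\sigma_k$ for a constant $C_H$. The epoch is therefore accurate for $n\ge n_0$.

The same inequality bounds all averages in the epoch by $e^\Lambda(R_0+1)\sigma_k$. New entries thus have norm at most $B_0\sigma_k$, and (17) preserves (20).

Hoeffding's inequality [16, Theorems 2 and 4] applies to $t$ draws without replacement from numbers in $[-B,B]$. It states that their sum deviates from its mean by at least $\Delta$ with probability at most $2e^{-\Delta^2/(2tB^2)}$. Apply it to each of the $m+2$ coordinates and each $t\le n$. Conditionally on a past as above,

$$\mathbb P(E_k^c)\le2n(m+2)\exp\Big(-\frac{n\delta_0^2}{32(m+2)B_0^2}\Big)\le e^{-c_0n}$$

for suitable $c_0$ and $n_0$. Multiplying the conditional probabilities proves the lemma. ∎

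## C Proof of Proposition 1

First consider the order $1,\dots,n$, with $r=0$ and $(I-\alpha\nabla f_i)(x)=B_ix$ for Hermitian matrices $B_i$ on $\mathbb C^2\cong\mathbb R^4$. For $\operatorname{Re}\lambda>1$, put $w=1-1/\lambda$, so that $\operatorname{Re}w>0$. Define

$$Q(\lambda)=\det\Big(\lambda I-\big(I+\tfrac wnB_n\big)\cdots\big(I+\tfrac wnB_1\big)\Big).$$

**A zero of $Q$ gives divergence.** If $Q(\lambda)=0$, there are vectors $\xi_i=(I+\frac wnB_i)\xi_{i-1}$ with $\xi_n=\lambda\xi_0\ne0$. Set $z_i^0=\lambda^{-1}B_i\xi_{i-1}$. Then

$$\bar z^0=\frac{\xi_n-\xi_0}{\lambda w}=\xi_0.$$

By induction, iteration $i$ multiplies $z_i$ by $\lambda$ and moves the average to $\xi_i$. Hence $x^{kn}=(1-\theta+\theta\lambda)^k\xi_0$, which diverges for every $\theta\in(0,1]$.

**Constructing a zero.** At $\lambda=1+\mathrm i$ we have $|\lambda e^{-w}|=\sqrt{2/e}<1$. This modulus tends to infinity along $\lambda=t+\mathrm i$ as $t\to\infty$. Therefore, for some $p\in[0,1]$, the function

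$$Q_\infty(\lambda)=\lambda\big(\lambda-e^{w-2\pi\mathrm ip}\big)$$

has a zero with real part greater than $1$.

We produce the phase $e^{-2\pi\mathrm ip}$ by a loop of projections, as in Pancharatnam's geometric phase [18]. For $l\in[K]$, let $\Pi_l$ project onto the complex line spanned by $(\sqrt{1-p},\,e^{2\pi\mathrm il/K}\sqrt p)$. Split $[n]$ into $K$ consecutive groups of size $n/K+O(1)$. In group $l$, take

$$\alpha\nabla f_i(x)=\big(A^{-1}I+A(I-\Pi_l)\big)x,\qquad A>0.$$

As $n\to\infty$, the matrix product in $Q$ tends to

$$e^{(1-1/A)w}\prod_{l=K}^{1}\big(\Pi_l+e^{-Aw/K}(I-\Pi_l)\big).$$

As $A\to\infty$, this tends to $e^w\Pi_K\cdots\Pi_1$. The product of projections has rank at most one. Its trace is $(1-p+pe^{-2\pi\mathrm i/K})^K$, which tends to $e^{-2\pi\mathrm ip}$ as $K\to\infty$.

All three limits are locally uniform in $\operatorname{Re}\lambda>1$. By Hurwitz's theorem, we can fix $K$ and then $A$ so that $Q$ has a zero in this half-plane for all $n\ge n_1$. Take $\mu_1=1/A$ and $L_1=A+1/A$.

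Finally, take the direct sum of all $n!$ relabelings of this problem and its initial table. Every fixed order diverges on at least one summand. ∎

## D Proof of Lemma 4

We use identical components on $\mathbb C$ for which $N(z)=\beta z$. In each scheme we find $\lambda$ with

$$\rho(\alpha,\theta)\ge|1-\theta(1-\lambda)|^2.\tag{21}$$

Under RR, take expectations in (3). An undamped epoch multiplies $\mathbb E\bar z$ by

$$\lambda=1-\frac{1-\beta}n\sum_{j=0}^{n-1}(1+\beta/n)^j,$$

and Jensen's inequality gives (21).

Under a fixed order, let $\zeta$ solve

$$\zeta^n=\frac\beta n(1+\zeta+\dots+\zeta^{n-1}).\tag{22}$$

The table $(1,\zeta,\dots,\zeta^{n-1})$, listed in that order, has nonzero average. An undamped epoch multiplies it by $\lambda=\zeta^n$. A direct sum over relabelings gives (21) for all fixed orders simultaneously.

**(a)** Take $f_i=r=\frac\mu2|x|^2$, so that $\beta=(1-\alpha\mu)/(1+\alpha\mu)$. By (21), it suffices to prove $|1-\lambda|\le4\alpha\mu$.

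Under RR, $|1-\lambda|\le(e-1)(1-\beta)\le4\alpha\mu$.

Under a fixed order with $\alpha\mu\ge1$, every root of (22) has $|\zeta|\le1$, so $|1-\lambda|\le2$. If $\alpha\mu<1$, there is a root $\zeta\in(0,1)$. The AM–GM inequality gives

$$1=\frac\beta n\sum_{j=1}^n\zeta^{-j}\ge\beta\zeta^{-n/2}.$$

Hence $1>\lambda\ge\beta^2\ge1-4\alpha\mu$.

**(b)** Take $f_i=\frac L2|x|^2$ and $r=0$. Then $\beta=-nc$ with $c=(\alpha L-1)/n\ge5$.

Under RR, $|1-\lambda|\ge(c-1)^n-1$.

Multiplying (22) by $\zeta-1$ gives $\zeta^n(\zeta-1+c)-c=0$. The left side has opposite signs at $-c$ and $2-c$. Thus (22) has a root with $|\zeta|\ge c-2$.

In every scheme,

$$|1-\lambda|\ge(c-2)^n-1\ge3n(c-2)-1\ge nc+1=\alpha L.$$

Now (21) gives $\rho\ge(\theta\alpha L-1)^2\ge4$. ∎

## E Proofs of Theorems 2 and 3

### E.1 Proof of Theorem 2

Choose

$$C\ge\max\{6,\,L_0,\,L_1,\,6/\mu_0,\,6/\mu_1,\,6n_0,\,6n_1\}$$

so large that $(1-e^{-c_0n})(1+\gamma/n)^2>1$ for all $n\ge C/6$.

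If $\theta\alpha L<C$, Lemma 4(a) gives $\rho\ge1-8C/\kappa$.

If $\theta\alpha L\ge C$ and $\alpha L\ge6n$, Lemma 4(b) gives $\rho>1$.

In the remaining case, $C\le\theta\alpha L\le\alpha L<6n$. Hence

$$n>C/6,\qquad\theta\ge1/n,\qquad\alpha L\ge C,\qquad\alpha\mu<6n/\kappa\le6/C.$$

The components in Theorem 1 and Proposition 1 are therefore $\mu$-strongly convex and $L$-smooth. Theorem 1 gives $\rho\ge(1-e^{-c_0n})(1+\gamma\theta)^2>1$ under RR. Proposition 1 gives $\rho>1$ for the other two schemes.

The upper bound is (2). ∎

### E.2 Proof of Theorem 3

Choose $H$ so large that $\sigma_{l+1}/\sigma_l\ge1-\delta/4$ in Lemma 2. The constants $\mu_0,L_0,c_0,n_0$ now depend on $\delta$.

If $\alpha L<L_0+1$, Lemma 4(a) gives $\rho\ge1-8(L_0+1)/\kappa\ge1-\delta$ for large $\kappa$.

Otherwise, put $c=(\alpha L-1)/L_0\ge1$ and take

$$\alpha f_i=\tfrac12\|x\|^2+cf_0,\qquad\alpha r=\iota_{\mathcal X}+\tfrac{c-1}2\|x\|^2.$$

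Each $f_i$ is $L$-smooth and $(L\mu_0/L_0)$-strongly convex. It belongs to the problem class once $\kappa\ge L_0/\mu_0$.

Since $\mathbf{prox}_{\alpha r}(z)=Pz/c$, homogeneity gives $N=N_1$. Lemmas 2 and 3 yield

$$\rho\ge(1-e^{-c_0n})(1-\delta/4)^2\ge1-\delta$$

for large $n$. ∎

## F Proof of Theorem 4

Let $K$ be the convex conjugate of $\frac12\|\cdot\|^2+\alpha r$. It is convex and $1$-smooth, with $\nabla K=\mathbf{prox}_{\alpha r}$ and $\nabla K(\bar z^\star)=x^\star$. For the current table, put $\xi=x-x^\star$ and

$$D=K(\bar z)-K(\bar z^\star)-\langle x^\star,\bar z-\bar z^\star\rangle,\qquad V=\frac1n\sum_i\|z_i-z_i^\star\|^2,\qquad\Psi=D+\frac2nV.$$

The standard inequalities for a convex $1$-smooth function give

$$\tfrac12\|\xi\|^2\le D\le\tfrac12V,\qquad\langle\xi,\bar z-\bar z^\star\rangle\ge D+\tfrac12\|\xi\|^2.\tag{23}$$

Let $g_i=\nabla f_i(x)-\nabla f_i(x^\star)$ and $B=\frac1n\sum_i\langle g_i,\xi\rangle$. Then $B\ge\mu\|\xi\|^2$ and $\frac1n\sum_i\|g_i\|^2\le LB$.

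Sampling $i$ changes $z_i$ by $\Delta_i=\xi-\alpha g_i-(z_i-z_i^\star)$. By (23),

$$\langle\xi,\mathbb E\Delta_i\rangle\le\tfrac12\|\xi\|^2-D-\alpha B,\qquad\tfrac12\mathbb E\|\Delta_i\|^2\le\alpha^2LB+V-\|\xi\|^2.$$

Writing $+$ for values after this iteration, we also have

$$n\,\mathbb E[D^+-D]\le\langle\xi,\mathbb E\Delta_i\rangle+\frac1{2n}\mathbb E\|\Delta_i\|^2,\qquad n\,\mathbb E[V^+-V]\le\|\xi\|^2+\alpha^2LB-V.$$

Combining these inequalities and using $3\alpha L/n\le1/2$ gives

$$n\,\mathbb E[\Psi^+-\Psi]\le-\Big(D-\frac12\|\xi\|^2\Big)-\frac1n\big(V-\|\xi\|^2\big)-\frac{\alpha\mu}2\|\xi\|^2.$$

On the other hand, $\Psi$ is the sum of three nonnegative terms:

$$\Psi=\Big(D-\frac12\|\xi\|^2\Big)+\frac2n\big(V-\|\xi\|^2\big)+\Big(\frac12+\frac2n\Big)\|\xi\|^2.$$

For $n\ge4$ and $c=\min\{1,\alpha\mu\}$, it follows that $\mathbb E\Psi^+\le(1-\frac c{2n})\Psi$.

Thus $n$ iterations contract $\mathbb E\Psi$ by a factor at most $e^{-c/2}\le1-c/3$. Since $\Psi$ is convex in the table, a damped epoch contracts it by a factor at most $1-\theta c/3$. The theorem follows from $\frac12\|\xi\|^2\le\Psi\le V$. ∎
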